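# Worst-case rate of the quantization method for an optimal multiple stopping problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantization scheme of Ben Latifa, Bonnans and Mnif for a swing option with $\ell$ rights and a refraction time, for Lipschitz data in dimension $d$. With $M$ time steps and optimal quadratic grids of average size $K$, the quantization error is $O(M^{\alpha_\ell+\eta}K^{-1/d})$ for every $\eta>0$, where $\alpha_\ell=\frac12+\frac{\ell-1}{d+2}$. Suppose that $d\ge3$ and that all rights fit before maturity. Then $\alpha_\ell$ is the exact worst-case exponent when bounded random initial conditions are allowed. For $\ell\ge3$, one fixed degenerate diffusion, started from a point, reaches the exponent $\alpha_{\ell-1}$ along a subsequence. The previously announced rate $MK^{-1/d}$ therefore fails for $\ell>3+d/2$. Changing the transition matrix of the refraction period restores the exponent $1/2$ for every $\ell$.

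## 1 Introduction

Ben Latifa, Bonnans and Mnif [3] applied optimal quantization to the multiple stopping problem of Carmona and Touzi [4]. For $M$ time steps and $N=MK$ grid points, they announced an error $O(M^{1+1/d}N^{-1/d})=O(MK^{-1/d})$, whatever the number of rights. In this work we show that the worst-case power of $M$ depends on that number.

Quantization trees for optimal stopping are due to Bally and Pagès [1], who bounded the error by the sum of the quantization errors. Bounds of this type were then obtained for swing contracts with volume constraints [2] and for optimal switching [5]. A Pythagorean argument later replaced the sum by the square root of a sum of squares, for one stopping time [11] and for backward stochastic differential equations [12]. This gives the rate $M^{1/2}K^{-1/d}$. These schemes use only one-step transition matrices. The scheme of [3] uses a second matrix to cross the refraction period, and this matrix is not the product of the one-step matrices. The holder's decisions therefore change the law of the numerical chain.

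We fix a maturity $T$, an interest rate $r\ge0$, a refraction time $\delta>0$ with $\delta/T$ rational, and $\ell\ge1$ rights. The state process solves
$$dX_t=b(X_t)\,dt+c(X_t)\,dW_t$$
in $\mathbb R^d$, and each exercise pays $\phi(X_t)\ge0$. The functions $b,c,\phi$ are Lipschitz. As in [3], no ellipticity is assumed, and the error is measured against the value of the problem for the Euler scheme. The grids are quadratically optimal. Set
$$\alpha_\ell=\frac12+\frac{\ell-1}{d+2}.$$

We prove that the error is $O(M^{\alpha_\ell+\eta}K^{-1/d})$ for every $\eta>0$. This improves the rate of [3] when $\ell<2+d/2$. Our main results are two lower bounds, which require $d\ge3$ and $(\ell-1)\delta<T$, and hold for every choice of optimal grids.

- Over uniformly Lipschitz data with a bounded random initial condition, $\alpha_\ell$ cannot be lowered. For $\ell=1$, this shows that the exponent $1/2$ of [11] is sharp.
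- For $\ell\ge3$, a single diffusion with deterministic initial condition reaches $\alpha_{\ell-1}$ along a subsequence. Thus the rate in [3, Remark 3.1] is false, under its own hypotheses, for $\ell>3+d/2$. Five rights suffice in dimension three.

For deterministic initial conditions, the gap between $\alpha_{\ell-1}$ and $\alpha_\ell$ remains open. We give no lower bound for elliptic diffusions or for $d\le2$.

Two tools are borrowed. The first consists of the micro-macro inequalities and distortion mismatch estimates of Graf, Luschgy and Pagès [7, 8], extended in [12]. The second is the forward-backward martingale decomposition of Lyons and Zheng [9], used for Markov chains in [10].

Section 2 collects the facts on optimal grids that we need. Section 3 represents the scheme as a control problem and proves the upper bound. Section 4 proves the lower bounds. Section 5 compares the scheme with a modified one and discusses complexity.

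## 2 Background on optimal quantization

Let $\mu$ be a probability measure on $\mathbb R^d$ with moments of all orders. For a finite grid $\Gamma$, set $\mathcal D(\Gamma)=\int \operatorname{dist}(x,\Gamma)^2\mu(dx)$. Denote by $\mathcal C_a$ the Voronoi cell with *centre* $a\in\Gamma$. Ties are broken by a fixed ordering of $\Gamma$, so that cells are convex.

A grid is optimal of size $k$ if it minimizes $\mathcal D$ among grids with at most $k$ points. If $\operatorname{supp}\mu$ has fewer than $k$ points, we take $\Gamma=\operatorname{supp}\mu$. Otherwise an optimal grid has exactly $k$ points, its cells have positive mass and null boundaries, and each centre is the barycentre of its cell [6, Section 4.1].

We will use the largest gain obtainable by inserting one point,
$$\lambda(\Gamma)=\sup_x\{\mathcal D(\Gamma)-\mathcal D(\Gamma\cup\{x\})\}.$$
Counting only the gain on $B(x,t/4)$ gives
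$$\lambda(\Gamma)\ge\tfrac12t^2\mu(B(x,t/4)),\qquad 0<t\le\operatorname{dist}(x,\Gamma).\tag{2.1}$$
The next lemma is a version of results in [7, 8, 12]. We include a proof because we need uniform constants and singular measures.

**Lemma 2.1** *Let $\Gamma$ be optimal of size $k$.*

*(i) For distinct $a,a'\in\Gamma$, $\ \lambda(\Gamma)\le\mathcal D(\Gamma\setminus\{a\})-\mathcal D(\Gamma)\le\mu(\mathcal C_a)|a-a'|^2$.*

*(ii) $\lambda(\Gamma)\le Ck^{-1-2/d}$.*

*(iii) For $2\le p<d+2$, $\ \|\operatorname{dist}(\cdot,\Gamma)\|_{L^p(\mu)}\le Ck^{-1/d}$.*

*The constants depend only on $d$, $p$ and bounds on the moments of $\mu$.*

**Proof.** (i) Inserting $x$ gains at least as much after the removal of $a$ as before it. By optimality, this gain cannot exceed the cost of the removal. For the second inequality, send $\mathcal C_a$ to $a'$ and use the barycentre property.

(ii) We may assume that $\operatorname{supp}\mu$ has more than $k$ points. Let $\Gamma'$ be optimal of size $k+1$, and let $\rho_a$ be the distance from $a\in\Gamma'$ to its nearest neighbour. Leaving out a point of smallest norm, we have $\rho_a\le2|a|$ for the other $k$ points. The balls $B(a,\rho_a/2)$ are disjoint, so integrating $(1+|x|)^{-2d}$ over them gives
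$$\sum_a\rho_a^d(1+|a|)^{-2d}\le C.$$
Jensen's inequality gives $\sum_a\mu(\mathcal C_a)(1+|a|)^4\le C$. For some $a$, both summands are at most $3C/k$. Then (i), applied to $\Gamma'$, yields
$$\lambda(\Gamma)\le\mathcal D(\Gamma)-\mathcal D(\Gamma')\le\mu(\mathcal C_a)\rho_a^2\le Ck^{-1-2/d}.$$

(iii) The barycentre property gives $\operatorname{dist}(x,\Gamma)\le|x|+C$. For $R\ge1$, the set $\{|x|\le R,\ \operatorname{dist}(x,\Gamma)>t\}$ is therefore empty unless $t\le CR$. In that case it is covered by $C(R/t)^d$ balls of radius $t/4$ centred in it. By (2.1) and (ii),
$$\mu\big(\operatorname{dist}(\cdot,\Gamma)>uk^{-1/d}\big)\le CR^du^{-d-2}+\mu(|x|>R).$$
For $u\ge1$, take $R=u^{\epsilon}$ with $0<d\epsilon<d+2-p$, and integrate against $u^{p-1}du$. ∎

## 3 Multi-dimensional diffusion process

We write $\mathcal L(A)$ for the class of data such that $|X_0|$, $|b(0)|$, $\|c(0)\|$ and the Lipschitz constants of $b,c,\phi$ are at most $A$. The variable $X_0$ is independent of $W$.

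### 3.1 Numerical scheme

Let $h=T/M$ and $t_n=nh$. We only consider $M$ for which $i_0=\delta/h$ is an integer. From now on, $X$ denotes the Euler scheme
$$X_{n+1}=X_n+b(X_n)h+c(X_n)(W_{t_{n+1}}-W_{t_n}).$$
Its transition kernel is $P$ and its marginals are $\mu_n$. Given $N>M$, put $K=N/M$ and use the grid sizes of [3]:
$$N_n=\Big\lceil (N-1)\,t_n^{\frac d{2(d+1)}}\Big/\sum_{i=1}^Mt_i^{\frac d{2(d+1)}}\Big\rceil,\qquad 1\le n\le M.$$
Take $N_0=\lceil K\rceil$; only one of these points is used if $X_0$ is deterministic. Let $\Gamma_n$ be optimal of size $N_n$ for $\mu_n$, let $q_n$ be the projection on $\Gamma_n$, and set $\hat X_n=q_n(X_n)$. Lemma 2.1 and the moment bounds for the Euler scheme give, uniformly on $\mathcal L(A)$,
$$\sum_{n=0}^M\|X_n-\hat X_n\|_p^2\le CMK^{-2/d},\qquad 2\le p<d+2.\tag{3.1}$$

The exact and quantized values with $k$ rights are defined by
$$V_n^{(k)}=\max\big\{e^{-rh}\mathbb E[V^{(k)}_{n+1}|X_n],\ \phi(X_n)+e^{-r\delta}\mathbb E[V^{(k-1)}_{n+i_0}|X_n]\big\},$$
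$$\hat V_n^{(k)}=\max\big\{e^{-rh}\mathbb E[\hat V^{(k)}_{n+1}|\hat X_n],\ \phi(\hat X_n)+e^{-r\delta}\mathbb E[\hat V^{(k-1)}_{n+i_0}|\hat X_n]\big\}.\tag{3.2}$$
Both vanish for $k=0$ or $n>M$. Recursion (3.2) is scheme (3.13) of [3]. It uses the matrices $\pi^{n,1}$ and $\pi^{n,i_0}$, where $\pi^{n,i}$ is the conditional law of $\hat X_{n+i}$ given $\hat X_n$.

To *resample* a point at date $n$ means to replace it by a draw from $\mu_n$ conditioned on its cell. The draw is a function of the cell and of an independent uniform variable $U_n$.

Fix a starting date $m$. A *schedule* $s$ is a subset of $\{m,\dots,M\}$ whose elements are at least $i_0$ apart. A date $n$ is *blocked* if $0<n-i<i_0$ for some $i\in s$. Set $Y_m^s=X_m$. Obtain $\tilde Y_n^s$ by resampling $Y^s_n$, except that $\tilde Y_n^s=Y_n^s$ at blocked dates. Then obtain $Y^s_{n+1}$ by an Euler step from $\tilde Y_n^s$, with the same Brownian increment as $X$.

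For deterministic $s$, both $Y_n^s$ and $\tilde Y_n^s$ have law $\mu_n$. This need not hold for a schedule chosen by the holder.

Let $\mathcal G_n$ be generated by $X_0$, $(W_t)_{t\le t_n}$ and $U_m,\dots,U_{n-1}$. A *strategy* $\tau$ is a schedule made of at most $\ell$ stopping times of this filtration. We have
$$\hat V_m^{(\ell)}=\operatorname*{ess\,sup}_\tau\mathbb E\Big[\sum_{n\in\tau}e^{-r(t_n-t_m)}\phi(q_n(Y_n^\tau))\,\Big|\,\mathcal G_m\Big].\tag{3.3}$$
Indeed, at an unblocked date $n$, the conditional law of the cell at the next unblocked date is $\pi^{n,1}$ if the holder waits and $\pi^{n,i_0}$ if she exercises. So (3.2) is the dynamic programming equation of (3.3). The same formula, with the same strategies and with $X_n$ in place of $q_n(Y_n^\tau)$, gives $V_m^{(\ell)}$.

### 3.2 Convergence of the quantization method

Set
$$\Delta^s=\max_{n\ge m}\big(|Y_n^s-X_n|+|\tilde Y_n^s-X_n|+|q_n(Y_n^s)-X_n|\big),\qquad\Delta=\max_{|s|\le\ell-1}\Delta^s.$$

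**Proposition 3.1** *For $p\ge2$ and every deterministic schedule $s$,*
$$\|\Delta^s\|_p\le C\mathcal E_p,\qquad \mathcal E_p:=\Big(\sum_{n=m}^M\|X_n-\hat X_n\|_p^2\Big)^{1/2},$$
*where $C$ depends only on $A,T,d,p$.*

**Proof.** We drop $s$ and write
$$\tilde Y_n-Y_n=(\tilde Y_n-q_n(Y_n))-(Y_n-q_n(Y_n))$$
at unblocked dates. By the barycentre property, the first terms are martingale differences.

The pair $(Y_n,\tilde Y_n)$ is exchangeable. By the Markov property, the law of $Y_n$ given $(\tilde Y_n,Y_{n+1},\tilde Y_{n+1},\dots)$ is therefore $\mu_n$ conditioned on the cell of $\tilde Y_n$. Hence the second terms are martingale differences in reversed time. The inequalities of Burkholder and Minkowski give
$$\Big\|\max_n\Big|\sum_{i=m}^n(\tilde Y_i-Y_i)\Big|\Big\|_p\le C\mathcal E_p.$$

Let $u_n=\|\max_{m\le i\le n}|\tilde Y_i-X_i|\|_p$. Subtracting the two Euler recursions and using Burkholder's inequality again, we obtain $u_n^2\le C\mathcal E_p^2+Ch\sum_{i<n}u_i^2$. Gronwall's lemma gives $u_M\le C\mathcal E_p$. Finally, $\max_n|Y_n-q_n(Y_n)|$ and $\max_n|\tilde Y_n-q_n(Y_n)|$ have $L^p$ norm at most $\mathcal E_p$. ∎

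**Theorem 3.1** *Let $d,\ell\ge1$ and $\eta>0$. Uniformly over $\mathcal L(A)$, $M$, $N$ and the optimal grids,*
$$\max_m\|V_m^{(\ell)}-\hat V_m^{(\ell)}\|_2\le CM^{\alpha_\ell+\eta}K^{-1/d}.$$
*For $\ell=1$, this also holds with $\eta=0$.*

**Proof.** At an exercise date, $Y^\tau$ coincides with $Y^s$, where $s$ is the set of earlier exercise dates. By (3.3),
$$|V_m^{(\ell)}-\hat V_m^{(\ell)}|\le\ell A\,\mathbb E[\Delta|\mathcal G_m].$$
There are at most $(M+2)^{\ell-1}$ schedules in the definition of $\Delta$. Proposition 3.1 and (3.1), with $p$ close enough to $d+2$, give
$$\|\Delta\|_p\le CM^{(\ell-1)/p}\mathcal E_p\le CM^{\alpha_\ell+\eta}K^{-1/d}.\tag{3.4}$$
For $\ell=1$, take $p=2$. ∎

**Remark 3.1** The proof of [3, Theorem 3.1] ends with an inequality of the form $u_n\le C\sum_{i\ge n}\|X_i-\hat X_i\|_p+u_{n+1}$. Iterating it can cost a factor $M$ for each additional right. Convergence at fixed $M$ is unaffected, but the announced rate requires a constant independent of $M$.

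## 4 Lower bounds for layered diffusions

In this section, $d\ge3$ and $(\ell-1)\delta<T$.

**Theorem 4.1** *There is $A=A(d,\ell,T,\delta,r)$ with the following property. Let $\beta>d\alpha_\ell$, $\eta>0$ and $K=\lceil M^\beta\rceil$. For all large $M$, there are a diffusion with random initial condition and two payoffs $\phi_\pm$, depending on $M$ and belonging to $\mathcal L(A)$, such that for every choice of optimal grids one of the two payoffs satisfies*
$$\mathbb E[\hat V_0^{(\ell)}-V_0^{(\ell)}]\ge M^{\alpha_\ell-\eta}K^{-1/d}.$$

**Theorem 4.2** *Let $\ell\ge3$ and $X_0=0$. There are fixed bounded Lipschitz functions $b,c,\phi_\pm$, with $\phi_\pm\ge0$, and sequences $M_i\to\infty$ and $K_i=M_i^{d(\ell+d)/(d+2)+o(1)}$, such that for every choice of optimal grids one of the two payoffs satisfies*
$$\hat V_0^{(\ell)}-V_0^{(\ell)}\ge M_i^{\alpha_{\ell-1}-o(1)}K_i^{-1/d}.$$

The diffusion of Theorem 4.2 satisfies the domination hypothesis of [3, Remark 3.1] with $p=2$. Indeed, Pierce's lemma [11] gives, for an optimal grid of size $k$, $\|X_n-\hat X_n\|_2\le C\|X_n\|_3k^{-1/d}\le C\sqrt{t_n}\,k^{-1/d}$. So the uniform law on a cube is a dominating law. Note also that $\alpha_{\ell-1}>1$ exactly when $\ell>3+d/2$.

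Here is the idea of the construction. Part of the law is carried by parallel sheets, each about $M$ times lighter than the one below. In $M$ steps, the numerical chain has a fair chance of visiting the next sheet. The holder then exercises, which suspends resampling and prevents the chain from falling back. During the refraction period, the chain moves to a region where this sheet has cells of its own. After $\ell-1$ exercises it is on a very light sheet with large cells, and the last right exploits the numerical diffusion there.

### 4.1 The model

We treat two settings together: (R) for Theorem 4.1 and (D) for Theorem 4.2. Put $J=\ell-1$ and $K=\lceil M^\beta\rceil$, and define $Q$ and $\kappa$ as follows.

- In (R), $\beta>d\alpha_\ell$. With $\kappa_0=\frac\beta d-\frac J{d+2}>\frac12$, set $Q=\lfloor M^{\kappa_0-\ell\eta}\rfloor$ and $\kappa=\kappa_0+\frac\eta{d+1}$.
- In (D), $\beta>\beta_0:=\frac{d(\ell+d)}{d+2}>d\alpha_\ell$. Set $Q=1$ and $\kappa=\frac{\beta(d+2)/d-J(1+\eta)}{d+1}$.

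We take $\eta>0$ so small that
$$(2\ell+2)\eta<\min\{\tfrac12,\ \beta/d-\alpha_\ell\},\qquad\text{and, in (D),}\quad\kappa>1+\eta.\tag{4.1}$$
Set
$$\varepsilon=M^{-1-\eta},\quad\omega=\frac1{\log M},\quad\Lambda=\log\log M,\quad L=M^{\frac12-\kappa-(\ell+1)\eta},\quad\sigma=LM^{-\ell\eta}.$$
For $0\le j\le J$, define $R_j$, $m_j$ and $z_j$ by
$$R_j=(\ell-j)\Lambda,\qquad m_j=\frac{\varepsilon^j}{4Q},\qquad4m_jz_j^{d+1}=K^{-1-2/d}e^{R_j^2/2}.\tag{4.2}$$
Put $z_{-1}=0$ and $m_{-1}=m_0$. Then $z_{j-1}=o(z_j)$, $z_J=M^{-\kappa+o(1)}=o(L)$ and $Qz_J=o(1)$.

Choose $T_0>0$ with $5T_0<\delta$ and $T_\ell+6T_0\le T$, where $T_j=8T_0+(j-1)(\delta+2T_0)$ for $j\ge1$. Fix smooth, compactly supported, nonnegative functions $\psi_0,\dots,\psi_5$ as follows.

- For $i\le3$, $\psi_i$ is supported in $(iT_0,(i+1)T_0)$, and $\int\psi_0^2=\int\psi_1^2=\int\psi_2=\int\psi_3^2=1$.
- $\psi_4\le1$ is supported in $(4T_0,T_\ell+T_0)$ and equals $1$ on $[5T_0,T_\ell]$.
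- $\psi_5\le1$ is supported in $(T_\ell+T_0,T_\ell+6T_0)$ and equals $1$ on $[T_\ell+2T_0,T_\ell+5T_0]$.

Write $x=(y,z)$, with $y=(y_1,y')\in\mathbb R\times\mathbb R^{d-2}$. The *basic model* is
$$\begin{aligned}dy_1&=(\omega\psi_1+\psi_3+\Lambda^{-2}\psi_4+\sigma\psi_5)(z)\,dW^1,\\ dy'&=(\psi_0+\omega\psi_4)(z)\,dW',\\ dz&=(1+\psi_2(z)F(y_1))\,dt,\\ \phi_\pm(x)&=Le^{rz}\psi_5(z)\,(1\pm\cos(y_1/L)).\end{aligned}\tag{4.3}$$
The coordinate $z$ serves as a clock. Let $n_0$ be the first date with $t_n\ge6T_0$. From that date on, the *height* $H=z-t_n$ is unchanged by Euler steps. We now specify $X_0$ and $F$.

*Setting (R).* Take $F=0$ and $X_0=(0,H)$. The law of $H$ gives mass $m_j$ to $10iz_J+z_j$, for $0\le i<Q$ and $-1\le j\le J$. Its remaining mass, at least $1/4$, is uniform on $[-\omega,0]$.

*Setting (D).* Take $X_0=0$. While $z$ crosses the support of $\psi_2$, the coordinate $y_1$ is frozen at a centred Gaussian value $\xi$ of variance $\omega^2(1+O(h))$. Hence $H=\Theta(F(\xi))$, where $\Theta(f)$ is the final height for the recursion $z\mapsto z+h(1+f\psi_2(z))$ started at $0$. We have $\Theta(0)=0$, and differentiating the recursion gives $\Theta'(f)=1+O(|f|+h)$.

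Let $f_j=\Theta^{-1}(z_j)$, and define $\xi_j$ by $\mathbb P(\xi>\xi_j)=\varepsilon^j/4$. Set
$$F(t)=\max(t,-\omega)\quad(t\le0),\qquad F(t)=\sum_{j=0}^J\min\{(t-\xi_j)_+,\,f_j-f_{j-1}\}\quad(t>0).$$
The density of $\xi$ beyond $\xi_j$ is at most $C\varepsilon^j(\log M)^{3/2}$. So the $j$-th ramp of $F$ has probability at most $Cz_J\varepsilon^j(\log M)^{3/2}$, which is $o(\varepsilon^{j+1})$ by (4.1).

In both settings, the nonnegative heights form $Q$ *stacks*. Within a stack, heights are measured from its bottom. Each stack has atoms of mass $(1+o(1))m_j$ at the heights $z_j$, and the gap $(z_{j-1},z_j)$ has mass $o(\varepsilon m_j)$. The hyperplane of height $z_j$ is the *sheet* $S_j$. In addition, $H$ has a density at least $C^{-1}$ on $[-\omega/2,0]$.

To obtain a single diffusion in (D), we glue basic models with parameters $(\beta_i,\eta_i,M_i)$, to be chosen at the end. Take points $e_i\in\mathbb R^{d-2}$ at mutual distances at least $20$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $B(0,6)$ and to $0$ outside $B(0,7)$. Replace each term of (4.3) containing $\omega,\Lambda,\sigma,F$ or $L$ by the sum over $i$ of the corresponding term multiplied by $\chi(y'-e_i)$. We require all $M_i$ to be large enough that $|H|\le\min(1/10,T_0)$.

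We now fix $i$, run the scheme with $M=M_i$, and drop the index. In (R) there is no gluing, and we put $e=0$. In both settings, the data are bounded and belong to a fixed class $\mathcal L(A)$. Since the support of $\psi_5$ is shorter than $\delta$, at most one exercise pays in the exact problem, and $V^{(\ell)}=V^{(1)}$.

All estimates below are for $M\to\infty$. They may depend on $\beta,\eta,e$, but they are uniform in the optimal grids and in the other glued models. A quantity is *negligible* if it is $O(M^{-q})$ for every $q$. A point $(y,z)$ is said to lie *over* $y$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^{d-1}$, and set
$$\mathcal U=\{|y_1|\le R_0,\ |y'-e|\le4\},\qquad\mathcal U_j=\{|y_1|\le R_j-\Lambda/4,\ |y'-e|\le2\}.$$

**Lemma 4.1** *Let $n\ge n_0$. Over $\mathcal U$, up to a negligible error in total variation, the law of $(y,H)$ under $\mu_n$ has density $1+o(1)$ with respect to the product of $\gamma(y)dy$ and the law of $H$ in the basic model. Moreover, $\lambda_n:=\lambda(\Gamma_n)$ satisfies*
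$$C^{-1}\omega^2\le\lambda_nK^{1+2/d}\le C.\tag{4.4}$$

**Proof.** In the basic model, let $\xi$ be the value of $y_1$ after the support of $\psi_1$. Given $(\xi,H)$, the vector $y-(\xi,0)$ is centred Gaussian with covariance $I+O(\Lambda^{-4})$. Also $|\xi|\le(\log M)^{-1/3}$ outside an event of negligible probability. Since $|y|=O(\Lambda)$ on $\mathcal U$, the first assertion holds for this model.

In the glued model, consider the martingale formed by the increments of $y'$ made after time $T_0$ from points with $|y'-e|\le6$. Its diffusion coefficient is at most $\omega$. By the exponential martingale inequality, its oscillation is at most $\Lambda^{-3}$ outside an event of negligible probability. Single steps longer than $1$ also have negligible probability. The same is true in the basic model. Outside these events, a path of either model that is over $\mathcal U$ at date $n$ has satisfied $|y'-e|\le6$ since time $T_0$. It therefore coincides with the path of the other model.

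We have $N_n\asymp K$ for $n\ge n_0$, so Lemma 2.1 gives the upper bound in (4.4). Up to a negligible error, $\mu_n$ has density at least $C^{-1}$ on a cylinder of radius $1$ and thickness $\omega/2$. By a volume count, some point of the concentric cylinder of half the size is at distance at least $t=C^{-1}(\omega/K)^{1/d}$ from $\Gamma_n$. Then (2.1) gives $\lambda_n\ge C^{-1}t^{d+2}$, which proves the lower bound. ∎

Below, we integrate only bounded functions and compare the results with fixed powers of $M$. The negligible error in Lemma 4.1 is therefore absorbed in the other error terms.

### 4.2 Geometry of the optimal grids

**Lemma 4.2** *Let $n\ge n_0$ and $0\le j\le J$. Let $\mathcal C_a$ be a cell containing a point $x^\circ$ over $\mathcal U_j$ whose height in its stack belongs to $[z_j,z_J]$. Then $\mathcal C_a$ lies strictly above $S_{j-1}$ and strictly below the next stack, if there is one, and*
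$$\mathcal C_a\cap S_j\subset B(a,o(z_j)).$$
*Its part at heights at most $z_J$ lies in $B(a,2z_J)$, and the rest has negligible mass. The set $\mathcal C_a\cap\operatorname{supp}\mu_n$ lies over $\mathcal U$.*

**Proof.** Let $x\in S_i$, with $i\le j$, lie over a point within distance $1$ of $\mathcal U_j$. With $t=\min(1,\operatorname{dist}(x,\Gamma_n))$, inequality (2.1) gives
$$m_je^{-(R_j-\Lambda/5)^2/2}t^{d+1}\le C\lambda_n.$$
By (4.2) and (4.4),
$$\operatorname{dist}(x,\Gamma_n)=o(z_j).\tag{4.5}$$

Consider a point of $\mathcal C_a$ at height $\zeta\in[0,1/10]$ and within horizontal distance $1$ of $x^\circ$. By (4.5) for $S_{-1}$, it is within $\zeta+o(z_j)$ of $a$, and hence within $1/4$ of $x^\circ$. By convexity, these bounds hold for all points of $\mathcal C_a$ at such heights.

Thus (4.5) applies wherever $\mathcal C_a$ meets $S_j$, $S_{j-1}$ or the bottom sheet of the next stack. If $\mathcal C_a$ had a point at height at most $z_{j-1}$, it would meet both $S_{j-1}$ and $S_j$ within $o(z_j)$ of $a$, which is impossible. It cannot reach the next stack, because $a$ has height at most $3z_J$. The remaining assertions follow from Lemma 4.1 and the bound $H\le1/10$. ∎

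The next lemma shows that, near a critical location, a positive fraction of $S_j$ shares cells with $S_{j-1}$, and another positive fraction has cells of its own. Set
$$g_0=\int_{\mathbb R^{d-1}}(1-|v|^2)_+\,dv,\qquad\rho^j_n(y)=\frac{\lambda_n}{g_0m_j\gamma(y)z_j^{d+1}},\qquad I_j=\{n:T_j\le t_n\le T_j+T_0\}.$$

**Lemma 4.3** *There is $\theta\in(0,1/2)$, depending only on $d$, with the following property. Let $1\le j\le J$, $n\in I_j$, $|y_1|\le R_j+\Lambda/2$ and $|y'-e|\le3/2$. Start over $y$ at date $n-1$, make an Euler step, and resample. The probability of ending on $S_j$, within horizontal distance $\sqrt h$ of $y$, is*

*(i) at least $\varepsilon M^{-o(1)}$, if the starting point is on $S_{j-1}$ and $\rho_n^j(y)\ge1-\theta$;*

*(ii) at least $M^{-o(1)}$, if the starting point is on $S_j$ and $\rho_n^j(y)\le1-\theta/4$.*

**Proof.** Choose $\theta$ so that
$$\int\min\{(1-|v|^2)_+,(1-|v-w|^2)_+\}\,dv\ge3\theta g_0\qquad\text{for }|w|\le1.9.\tag{4.6}$$
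Choose $\iota\in(0,1/4]$ with $2\iota|B_1|\le\theta g_0/8$, where $B_1$ is the unit ball of $\mathbb R^{d-1}$.

Let $\varrho=\omega\sqrt h$, $D=B(y,\varrho)$ and $D'=B(y,2\varrho)$. Put $\bar m=m_j\gamma(y)\varrho^{d-1}$. We consider the cells that meet $S_j$ over $D$. Lemma 4.2 applies to them with index $j-1$. Since $z_J=o(\varrho)$, they lie over $D'$, up to negligible mass. On $D'$, we have $\gamma=(1+o(1))\gamma(y)$, and the Euler step has density at least $M^{-o(1)}\varrho^{1-d}$.

Call such a cell *high* if its centre has height at least $\iota z_j$, and *low* otherwise. By Lemma 4.2, high cells lie strictly above $S_{j-1}$.

In the geometric arguments, we measure lengths in units of $z_j$ and masses in units of $m_j\gamma(y)z_j^{d-1}$. Then $S_j$ has height $1$ and density $1+o(1)$, and $\lambda_n$ becomes $g_0\rho_n^j(y)$. We write $y_a$ for the horizontal position of a centre $a$.

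*First step: under (i), high centres are separated.* Let $\mathcal C_a$ be high. By (4.5) on $S_{j-1}$, a point $x\in\mathcal C_a\cap\operatorname{supp}\mu_n$ of height $\zeta$ is within $\zeta$ of another centre. Hence $|x-a|\le\zeta$, and removing $a$ costs at most
$$\int_{\mathcal C_a}(\zeta^2-|x-a|^2)\,d\mu_n.$$
The gap below $S_j$ contributes $o(1)$. For $i>j$, the sheet $S_i$ and the gap below it contribute at most $Cm_iz_i^{d+1}/(m_jz_j^{d+1})$, which is $o(1)$ by (4.2). Lemma 2.1(i) therefore gives
$$\int_{\{v:(v,1)\in\mathcal C_a\}}(1-|v-y_a|^2)_+\,dv\ge(1-\theta)g_0-o(1).$$
The integral over the complementary set is at most $\theta g_0+o(1)$. Distinct cells are disjoint, so (4.6) forces $|y_a-y_{a'}|>1.9$ for distinct high centres. Moreover, $\mathcal C_a\cap S_j$ lies over the closed unit ball around $y_a$.

*Second step: under (i), low cells contain mass at least $\bar m/C$ of $S_j$.* No ball of radius $1.06$ contains three of the points $y_a$. Indeed, the sum of their squared mutual distances would be at most $9(1.06)^2<3(1.9)^2$.

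Suppose that the closed balls $\bar B(y_a,1.05)$ covered a ball of radius $3$. Take $y_a$ within $1.05$ of its centre. The sphere of radius $1.06$ around $y_a$ would be covered by the other closed balls, whose traces on it are pairwise disjoint. This sphere is connected because $d\ge3$. So it would lie in a single ball of radius $1.05$, which is impossible.

Every ball of radius $3.1$ in $D$ therefore contains a ball of radius $0.05$ over which $S_j$ belongs to low cells. Packing $D$ with balls of radius $3.1$ proves the claim.

*Third step: proof of (i).* A low cell lies above $S_{j-2}$, hence at positive heights. By the barycentre property, at most a quarter of its mass is on or above $S_j$. The two gaps adjacent to $S_{j-1}$ have total mass $o(\bar m)$ over $D'$. Discard the low cells that have more than a quarter of their mass in these gaps; their total mass is $o(\bar m)$. Each remaining low cell has at least half its mass on $S_{j-1}$. The required probability is thus at least
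$$M^{-o(1)}\frac\varepsilon{\bar m}\sum_{\mathcal C\text{ low}}\frac{\mu_n(\mathcal C\cap S_{j-1})\,\mu_n(\mathcal C\cap S_j)}{\mu_n(\mathcal C)}\ge\varepsilon M^{-o(1)}.$$

*Fourth step: proof of (ii).* Take a unit ball in $D$, and let $v_0$ be the volume of the part over which $S_j$ belongs to high cells. Points of $S_j$ in low cells are at distance at least $1-\iota$ from the grid. Inserting a point on $S_j$ over the centre of the ball therefore gains at least $g_0-2\iota|B_1|-v_0-o(1)$. This gain is at most $(1-\theta/4)g_0$, so $v_0\ge\theta g_0/8-o(1)$.

Hence high cells contain mass at least $\bar m/C$ of $S_j$. Their total mass off $S_j$ is $O(\varepsilon\bar m)$. Those with at least half their mass on $S_j$ thus still contain mass at least $\bar m/C$ of $S_j$, for a larger $C$. The required probability is at least
$$\frac{M^{-o(1)}}{\bar m}\sum_{\mathcal C\text{ high}}\frac{\mu_n(\mathcal C\cap S_j)^2}{\mu_n(\mathcal C)}\ge M^{-o(1)}.\qquad∎$$

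### 4.3 Error of the scheme

We use representation (3.3) from the date $n_0$. For $1\le j\le J$, the holder exercises at the first date of $I_j$ at which her chain is on a sheet $S_j$, if there is such a date. The windows are more than $\delta$ apart, so this is admissible. Denote the resulting chain by $(Y_n,\tilde Y_n)$.

Let $\nu_0=n_0$, and let $A_0$ be the event that $X_{n_0}$ is on a sheet $S_0$ with $|y_1|\le1$ and $|y'-e|\le1$. For $j\ge1$, let $A_j\subset A_{j-1}$ be the event that, in addition, a right is exercised in $I_j$ and, at the date $\nu_j$ when its refraction period ends, $Y$ is on $S_j$ with $|y_1|\le1$.

Let $B_j\subset A_0$ be the event that one of the following occurs:

- $\Delta>\Lambda^{-3}$;
- the coordinate $y'$ of $X$ moves by more than $\Lambda^{-3}$ after $n_0$;
- for some date $n$ and some schedule $s$ consisting of one date from each of $I_1,\dots,I_j$, the point $\tilde Y_n^s$ lies over $\mathcal U$, strictly above a sheet $S_{j-1}$, below the next stack if there is one, and off $S_j$.

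By (3.4) and (4.1),
$$\mathbb E\Delta\le CM^{-(2\ell+1)\eta}.\tag{4.7}$$
The second event has negligible probability, as in Lemma 4.1. For the third, there are at most $M^j$ schedules, and each $\tilde Y_n^s$ has law $\mu_n$, which gives mass at most $C\varepsilon^{j+1}$ to the set concerned. Hence
$$\mathbb P(B_j)\le CM^{-(j+1)\eta}.\tag{4.8}$$
Euler steps preserve heights. By Lemma 4.2 and induction on the date, we obtain the following trapping property.

**(T)** On $A_j\setminus B_j$, from the date $\nu_j$ on, $Y$ and $\tilde Y$ stay on $S_j$, and none of the remaining early exercises takes place, as long as $|y_1(Y)|\le R_j-\Lambda/4$.

**Proposition 4.1** *For $0\le j\le J$, $\ \mathbb P(A_j)\ge M^{-j\eta-o(1)}$.*

**Proof.** We argue by induction on $j$. Lemma 4.1 gives $\mathbb P(A_0)\ge C^{-1}$.

Let $j\ge1$. Call a date $n$ *good* if $n,n+1\in I_j$ and $\lambda_{n+1}\le(1+\theta/8)\lambda_n$. By (4.4), $\log\lambda_n$ stays in an interval of length $O(\Lambda)$. Every run of $C\Lambda$ dates of $I_j$ therefore contains a good one, and there are at least $M^{1-o(1)}$ good dates.

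Fix a good date $n$. Choose $y^\circ=(y_1^\circ,y'(X_{n_0}))$, with $y_1^\circ>0$, such that $\rho_n^j(y^\circ)=1-\theta/2$. By (4.2) and (4.4), this is possible on $A_0$, and $y_1^\circ=R_j+O(1)$. Within distance $3\Lambda^{-2}$ of $y^\circ$, the density $\gamma$ varies by a factor $1+o(1)$. In that neighbourhood,
$$\rho_n^j\ge1-\theta,\qquad\rho_{n+1}^j\le1-\theta/4.\tag{4.9}$$

Write $\nu=\nu_{j-1}$. On $A_{j-1}$ we have $t_{n-1}-t_\nu\ge T_0/2$. Consider the event that $y_1(Y_\nu)+\Lambda^{-2}(W_t^1-W^1_{t_\nu})$ stays within $\Lambda^{-2}$ of the affine path from $y_1(Y_\nu)$ to $y_1^\circ$ on $[t_\nu,t_{n-1}]$. This asks a Brownian motion to stay within $1$ of a line of slope $O(\Lambda^3)$. By the Cameron–Martin formula, the event has conditional probability at least $e^{-C\Lambda^6}=M^{-o(1)}$.

Outside $B_{j-1}$, the coordinate $y_1$ of $X$ has exactly these Brownian increments, and $Y$ and $\tilde Y$ stay within $\Lambda^{-3}$ of $X$. So (T) applies up to the date $n-1$.

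Let $E_n\subset A_{j-1}$ be the event that no right is exercised in $I_j$ before $n$, and that $\tilde Y_{n-1}$ is on $S_{j-1}$ over a point within $2\Lambda^{-2}$ of $y^\circ$. By (4.8) and the induction hypothesis,
$$\mathbb P(E_n)\ge e^{-C\Lambda^6}\mathbb P(A_{j-1})-\mathbb P(B_{j-1})\ge M^{-(j-1)\eta-o(1)}.$$

The event $E_n$ depends only on the history up to $\tilde Y_{n-1}$. Given this history, Lemma 4.3 and (4.9) show that $\tilde Y_n$ and $\tilde Y_{n+1}$ are both on $S_j$, over points within $3\Lambda^{-2}$ of $y^\circ$, with probability at least $\varepsilon M^{-o(1)}$. The holder then exercises exactly at $n+1$. The following $i_0$ Euler steps keep the chain on $S_j$, and bring $y_1$ into $[-1,1]$ with probability at least $e^{-C\Lambda^6}$.

Different good dates give disjoint events, since the exercise dates differ. Summing, we obtain $\mathbb P(A_j)\ge M^{1-o(1)}\,\varepsilon\, M^{-(j-1)\eta}=M^{-j\eta-o(1)}$. ∎

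Let $I_*=\{n:T_\ell+3T_0\le t_n\le T_\ell+4T_0\}$, with first date $n_*$. Let $G_n$ be the part of the sheets $S_J$, at date $n$, lying over $\{|y_1|\le3,\ |y'-e|\le3/2\}$. For a given sign, a *target cell* is one whose centre satisfies $\pm\cos(y_1/L)\ge1/2$.

**Lemma 4.4** *For either sign, the following event has negligible probability: $\tilde Y_n\in G_n$ for all $n\in I_*$, and $Y_n$ is in no target cell for $n\in I_*\setminus\{n_*\}$.*

**Proof.** *First step: a Poincaré inequality.* By Lemmas 4.1 and 4.2, a cell meeting $S_J$ over $\mathcal U_J$ has mass at most $Cm_Jz_J^{d-1}$. By Lemma 2.1(i), (4.2) and (4.4), the centres of these cells are $z_JM^{-o(1)}$-separated. A segment of length $15L$ in this part of $S_J$ therefore meets at most $M^{o(1)}L/z_J$ cells.

Let $g$ take values in $[0,1]$, be constant on cells, and vanish on target cells. Fix a sheet $S_J$ and $y'$ with $|y'-e|\le3/2$, and regard $g$ as a function of $t=y_1$. During $I_*$, an Euler step adds $uZ$ to $t$, where $u=\sigma\sqrt h$ and $Z$ is standard normal. It leaves $y'$ unchanged.

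Let $v\in[u,2u]$ and $k=\lceil7L/u\rceil$. For $|t|\le4$, one of the points $t,t+v,\dots,t+kv$ is in a target cell, because $u$ and $z_J$ are $o(L)$. Cells are convex, so at most $M^{o(1)}L/z_J$ of the successive increments of $g$ are nonzero. Apply the Cauchy–Schwarz inequality to these increments and integrate. This gives
$$\int_{-4}^4g^2\,dt\le M^{o(1)}\frac{L^2}{z_Ju}\int_{-5}^5(g(t+v)-g(t))^2dt,\qquad\frac{L^2}{z_Ju}=M^{1-\eta+o(1)}.$$

With $Z'$ an independent copy of $Z$, we have $P(g^2)-(Pg)^2=\frac12\mathbb E(g(t+uZ)-g(t+uZ'))^2$. Restricting to $|Z'|\le1$ and $1\le Z-Z'\le2$, we obtain
$$\int_{-6}^6\big(P(g^2)-(Pg)^2\big)dt\ge M^{-1+\eta-o(1)}\int_{-4}^4g^2\,dt.$$
By Jensen's inequality, the last integral is at least $\int_{-3}^3(Pg)^2dt$, up to a negligible term. Integrate over $y'$, sum over the stacks, and use Lemma 4.1. Up to a negligible term,
$$\int\big(P(g^2)-(Pg)^2\big)d\mu_n\ge M^{-1+\eta/2}\int_{G_n}(Pg)^2d\mu_n.\tag{4.10}$$

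*Second step: iteration.* Let $p_n(x)$ be the probability, given $\tilde Y_n=x$, that $\tilde Y_i\in G_i$ for all $i\ge n$ in $I_*$, and that no target cell is visited at the later dates of $I_*$. Then $p_n=\mathbf 1_{G_n}Pg$, where $g$ is zero on target cells and equals the $\mu_{n+1}$-average of $p_{n+1}$ on every other cell. Since $\mu_nP=\mu_{n+1}$, inequality (4.10) gives, up to a negligible term,
$$(1+M^{-1+\eta/2})\int p_n^2\,d\mu_n\le\int g^2d\mu_{n+1}\le\int p_{n+1}^2\,d\mu_{n+1}.$$
The window $I_*$ contains at least $M/C$ dates, so $\int p_{n_*}d\mu_{n_*}$ is negligible. This proves the assertion for each deterministic schedule of early exercises. There are only polynomially many such schedules, so it holds for $Y$. ∎

**Proposition 4.2** *Let $E$ be the whole space in (R), and let $E=A_0$ in (D). Summing over the two payoffs,*
$$\sum_\pm e^{-rt_{n_0}}\mathbb E\big[(\hat V_{n_0}^{(\ell)}-V_{n_0}^{(\ell)})\mathbf 1_E\big]\ge M^{\frac12-\kappa-2\ell\eta-o(1)}.$$

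**Proof.** On $E$, the height $H$ of $X$ is $o(1)$. In (D), we may assume that $X$ stays in $\{|y'-e|\le2\}$, at negligible cost.

Only one exercise pays in the exact problem. On the support of $\psi_5$, the coordinate $y_1$ is a martingale with diffusion coefficient at most $\sigma$. Compare $\cos(y_1/L)$ with its value at $n_*$ and use Doob's inequality. The cosines cancel between the two payoffs, and we obtain
$$\sum_\pm e^{-rt_{n_0}}\mathbb E[V_{n_0}^{(\ell)}\mathbf 1_E]\le2L\,\mathbb E[e^{rH}\mathbf 1_E]+C\sigma.\tag{4.11}$$

In the numerical problem, suppose first that the holder makes the early exercises described above and then exercises at $n_*$. The sum of the two discounted rewards is at least $2Le^{rH}-CL\Delta$. If $\Delta\le1$, this follows from $\phi_++\phi_-=2Le^{rz}\psi_5(z)$. If $\Delta>1$, it holds because rewards are nonnegative.

We modify this strategy on $A_J$, which is known at the date $n_*$. For each sign such that $\pm\cos(y_1(Y_{n_*})/L)\le0$, the holder of $\phi_\pm$ postpones her last exercise to the first later visit of a target cell in $I_*$. At least one sign is concerned.

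Let $A_*\subset A_J\setminus B_J$ be the event that $y_1(X)$ moves by at most $1$ after $\nu_J$, and that neither event of Lemma 4.4 occurs. Doob's inequality, (4.8), Proposition 4.1 and Lemma 4.4 give $\mathbb P(A_J\setminus A_*)=o(\mathbb P(A_J))$.

On $A_*$, property (T) keeps $\tilde Y_n$ in $G_n$ throughout $I_*$, so a target cell is visited. Each postponed exercise then earns a discounted reward of at least $(3/2-o(1))L$, instead of at most $(1+o(1))L$. Hence the sum of the two discounted rewards is at least
$$2Le^{rH}-CL\Delta+\tfrac13L\mathbf 1_{A_*}-3L\mathbf 1_{A_J\setminus A_*}.$$
Take expectations on $E$, use (3.3), and subtract (4.11). The gain is at least $LM^{-J\eta-o(1)}$. The losses $CL\,\mathbb E\Delta+C\sigma$ are $O(LM^{-\ell\eta})$, by (4.7). Since $J=\ell-1$, the result follows. ∎

**Proof of Theorem 4.1.** The exact payoff vanishes before $n_0$, and waiting is allowed in (3.2). Therefore
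$$\mathbb E[\hat V_0^{(\ell)}-V_0^{(\ell)}]\ge e^{-rt_{n_0}}\mathbb E[\hat V_{n_0}^{(\ell)}-V_{n_0}^{(\ell)}].\tag{4.12}$$
In (R), we have $\frac12-\kappa=\alpha_\ell-\frac\beta d-\frac\eta{d+1}$. The parameter $\eta$ of the construction can be taken arbitrarily small, so Proposition 4.2 gives the theorem. ∎

**Proof of Theorem 4.2.** Outside $A_0$, we use $\hat V^{(\ell)}\ge\hat V^{(1)}$, $V^{(\ell)}=V^{(1)}$, and Theorem 3.1 with one right. Together with (4.12) and Proposition 4.2, this gives
$$\sum_\pm(\hat V_0^{(\ell)}-V_0^{(\ell)})\ge M^{\frac12-\kappa-2\ell\eta-o(1)}-CM^{\frac12-\beta/d}.\tag{4.13}$$

Choose $\beta_i\downarrow\beta_0$ and $\eta_i\downarrow0$ satisfying (4.1). Then $\kappa_i\to1$. Since $\ell\ge3$, we have $\beta_0/d>1$, so we may assume that $\beta_i/d>\kappa_i+(2\ell+1)\eta_i$.

The estimates for the $i$-th model are uniform in the other glued models. We can therefore choose each $M_i\ge i$ so large that the right-hand side of (4.13) is at least $2M_i^{1/2-\kappa_i-(2\ell+1)\eta_i}$. To conclude, note that
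$$\frac12-\kappa_i+\frac{\beta_i}d\longrightarrow\frac{\ell+d}{d+2}-\frac12=\alpha_{\ell-1}.\qquad∎$$

## 5 Comparison with a scheme using only one-step matrices

Let $\check V^{(\ell)}$ be obtained from (3.2) by replacing $\pi^{n,i_0}$ with the product $\pi^{n,1}\pi^{n+1,1}\cdots\pi^{n+i_0-1,1}$.

**Proposition 5.1** *For $d,\ell\ge1$, data in $\mathcal L(A)$ and the optimal grids of Section 3,*
$$\max_m\|V_m^{(\ell)}-\check V_m^{(\ell)}\|_2\le C\ell M^{1/2}K^{-1/d},$$
*where $C$ depends only on $A,T,d$.*

**Proof.** Representation (3.3) holds for $\check V^{(\ell)}$ with resampling at every date, that is, with $Y^\emptyset$ in place of $Y^\tau$. The error is thus at most $\ell A\,\mathbb E[\Delta^\emptyset|\mathcal G_m]$. Apply Proposition 3.1 and (3.1). ∎

Once the matrices are known, the modified scheme costs $O(\ell M^2K^2)$ operations, against $O(\ell MK^2)$ for (3.2). It reaches a quantization error $O(M^{-1/2})$ with $K=M^d$, for every fixed $\ell$. For (3.2), the same accuracy is guaranteed with $K=\lceil M^\beta\rceil$ when
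$$\beta>d+\frac{d(\ell-1)}{d+2}.$$
Under the assumptions of Theorem 4.1, this guarantee fails for $\beta$ slightly below that value. Although $\pi^{n,i_0}$ is the exact conditional law of $\hat X_{n+i_0}$ given $\hat X_n$, using it multiplies the worst-case grid size by about $M^{d/(d+2)}$ for each additional right.

## References

[1] V. Bally, G. Pagès. A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli* 9 (2003), 1003–1049.

[2] O. Bardou, S. Bouthemy, G. Pagès. When are swing options bang-bang and how to use it. arXiv:0705.0466.

[3] I. Ben Latifa, J. F. Bonnans, M. Mnif. Numerical methods for an optimal multiple stopping problem. HAL: hal-01248282.

[4] R. Carmona, N. Touzi. Optimal multiple stopping and valuation of swing options. *Math. Finance* 18 (2008), 239–268.

[5] P. Gassiat, I. Kharroubi, H. Pham. Time discretization and quantization methods for optimal multiple switching problem. arXiv:1109.5256.

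[6] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Math. 1730, Springer, 2000.

[7] S. Graf, H. Luschgy, G. Pagès. Distortion mismatch in the quantization of probability measures. *ESAIM Probab. Stat.* 12 (2008), 127–153.

[8] S. Graf, H. Luschgy, G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.* 40 (2012), 1795–1828.

[9] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158 (1988), 249–271.

[10] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134 (2006), 165–197.

[11] G. Pagès. *Numerical Probability: An Introduction with Applications to Finance*. Springer, 2018.

[12] G. Pagès, A. Sagna. Improved error bounds for quantization based numerical schemes for BSDE and nonlinear filtering. *Stochastic Process. Appl.* 128 (2018), 847–883.
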